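\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\Large\textsc{Admissible Bandwidths for the Dependent\\ Wild Bootstrap on Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
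\bigskip

\begin{quote}
\footnotesize
\textsc{Abstract.} The dependent wild bootstrap requires multipliers whose covariance is a kernel function of distance, and on a network such multipliers need not exist. This paper asks for which kernels and bandwidths they do. We prove that on every weighted network the exponential kernel of the shortest path distance is positive definite as soon as its decay rate exceeds the volume entropy, that is, the growth rate of non-backtracking walks. The threshold is exact in two senses. The kernels that are valid on all networks of entropy at most $h$ are precisely the mixtures of exponentials with rates at least $h$, and every network has a finite cover on which any given slower rate fails. We also extend P\'olya's criterion to arbitrary networks, which gives a positive semi-definite counterpart of the Bartlett kernel. When the entropy tends to zero, the resulting bootstrap is consistent without any homogeneity of neighborhood sizes.

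\medskip
\noindent\textsc{Keywords.} Dependent wild bootstrap; Network HAC estimator; Positive definite kernel; Non-backtracking walk; Volume entropy; P\'olya's criterion.
\end{quote}

\section{Introduction}

This paper studies when the dependent wild bootstrap (DWB) of \citet{Shao:10} can be applied to network data in its original form. The method multiplies centered observations by auxiliary random variables with covariances $\kappa(d(i,j))$, where $\kappa$ is a kernel and $d$ is a distance. For a time series, any positive definite function on the line will do. When $d$ is the shortest path distance of a network, the matrix $[\kappa(d(i,j))]$ may have negative eigenvalues, as shown by \citet*{KMS:21}. The multipliers then do not exist, and the corresponding network HAC estimator can be negative.

For this reason \citet{Kojevnikov:21} replaces the kernel with the normalized overlap of two neighborhoods. His weights are always positive semi-definite, and they yield a consistent bootstrap when, among other conditions, most neighborhoods have nearly the same size. The replacement leaves a question behind. A very small bandwidth makes the kernel matrix close to the identity, so the difficulty appears only after the bandwidth has passed some level. What is this level, and which feature of the network determines it?

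Most earlier work concerns validity at all bandwidths simultaneously. By \citet{Schoenberg:38a}, $e^{-td}$ is positive semi-definite for every $t>0$ exactly when $d$ has negative type. The closest results to ours are those of \citet*{Anderes:20}, who treat links as line segments. They prove that the exponential kernel is always valid on networks glued from trees and cycles, and that it fails for some $t$ once two points are joined by three disjoint paths \citep[see also][]{Campbell:25}. They also give a P\'olya-type condition for trees, whose order of differentiability grows with the number of leaves. For other networks these results identify no valid bandwidth. Recent contributions avoid the problem by changing the metric \citep{Alegria:26,Bolin:26} or by removing negative eigenvalues from the estimate \citep{Sasaki:26}.

The matrix $[e^{-td(i,j)}]$ also defines the magnitude of a metric space. In that context \citet{Leinster:13} shows that it is positive definite on $n$ points when all values of $td(i,j)$, $i\ne j$, exceed $\log(n-1)$, and that it is singular for the complete bipartite graph $K_{3,2}$ at $t=\log\sqrt2$. The sufficient conditions that we know for an arbitrary network all rest on diagonal dominance. They require the weights given to the neighbors of a node to sum to at most one, and so they do not allow the bandwidth to grow.

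We show that the answer is given by the \emph{volume entropy} $h(G)$, the exponential growth rate of the number of non-backtracking walks. On every weighted network, $[e^{-td(i,j)}]$ is positive definite for $t>h(G)$, and its rank at $t=h(G)$ has a combinatorial description. Leinster's value $\log\sqrt2$ turns out to be the entropy of $K_{3,2}$. Next, we characterize all kernels that are valid under a given bound on the entropy, in analogy with the theorem of \citet{Schoenberg:38b} for Hilbert space, and we extend the criterion of \citet{Polya:49} to networks with arbitrary cycles. We then prove that for no network can $h(G)$ be replaced by a smaller quantity that depends only on its local structure. Finally, we find that the unmodified DWB is consistent along networks of vanishing entropy, including some on which the overlap weights are inconsistent.

The main argument multiplies the kernel matrix by a sparse matrix known as the Bethe Hessian \citep*{Saade:14}. Its connection with non-backtracking walks is well known \citep{Watanabe:09}, and on a tree it is the inverse of the exponential kernel matrix \citep*{Bapat:06}. Our observation is that on any other network the off-diagonal entries of the product, although no longer zero, are all nonpositive.

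Section \ref{sec:setup} introduces the notation. Section \ref{sec:kernels} contains the results on kernels, and Section \ref{sec:boot} applies them to the bootstrap. The proofs are collected in Appendix \ref{app:main}, with supporting lemmas in Appendix \ref{app:aux}.

\section{The Setup}\label{sec:setup}

A \emph{network} is a finite, simple, undirected graph $G=(N,E)$ in which each link $\{j,k\}$ has a length $\ell_{jk}\in(0,\infty)$. For example, the length may be the reciprocal of the intensity of the link. The network is \emph{unweighted} if all lengths equal one. We write $k\sim j$ for linked nodes and $d(i,j)$ for the shortest path distance, which is infinite between different components. Inequalities between vectors hold entrywise, and $\one$ is the vector of ones.

\begin{definition}
A \emph{kernel} is a function $\kappa:[0,\infty]\to\R$ such that $\kappa(0)=1$ and $\lim_{r\to\infty}\kappa(r)=\kappa(\infty)=0$. It is \emph{admissible} on $G$ if $[\kappa(d(i,j))]_{i,j\in N}$ is positive semi-definite.
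\end{definition}

Thus the bandwidth is absorbed into $\kappa$, and admissibility is equivalent to the existence of DWB multipliers. For the exponential kernel with bandwidth $1/t$ we write
\[
Z(t):=\big[e^{-td(i,j)}\big]_{i,j\in N},\qquad t>0.
\]

A walk is \emph{non-backtracking} if it never traverses a link and then immediately returns along it. The length $|\gamma|$ of a walk $\gamma$ is the sum of the lengths of its steps. Let $B(t)$ be the matrix indexed by oriented links whose entry at $((i,j),(j,k))$ is $e^{-t\ell_{jk}}$ when $k\ne i$, all other entries being zero. Let $\rho(\cdot)$ denote the spectral radius.

\begin{definition}
The \emph{volume entropy} of $G$ is $h(G):=\inf\{t>0:\rho(B(t))<1\}$.
\end{definition}

This is a standard quantity \citep[see, e.g.,][]{Lim:08}. The sum of $e^{-t|\gamma|}$ over all non-backtracking walks is finite if and only if $\rho(B(t))<1$. Since $\rho(B(t))$ is continuous and nonincreasing, the sum is finite for $t>h(G)$, and $\rho(B(h(G)))=1$ whenever $h(G)>0$. For an unweighted network $h(G)=\log(\rho(B(0))\vee1)$, so it can be computed from one eigenvalue of a sparse matrix.

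\begin{example}\label{ex:entropy}
(a) If each component contains at most one cycle, then $h(G)=0$. (b) An unweighted network with degrees at most $D\ge2$ has $h(G)\le\log(D-1)$, with equality if it is $D$-regular. (c) Suppose that an unweighted network has no cycle of length at most $2s$, and that at most $S\ge1$ nodes lie at distance $s$ from any node. Non-backtracking walks of $s$ steps from a node are then shortest paths with distinct ends. Hence the row sums of $B(0)^s$ are at most $S$, and $h(G)\le s^{-1}\log S$.
\end{example}

\section{Admissible Kernels}\label{sec:kernels}

\subsection{The exponential kernel}
To describe the boundary case we need one more notion. For distinct nodes of a connected network write $i\to j$ if at least two neighbors $k$ of $j$ satisfy
\[
d(i,k)<d(i,j)+\ell_{jk}.
\]
The node that precedes $j$ on a shortest path from $i$ always satisfies this inequality, and a second such neighbor reveals a cycle. A \emph{closed class} is a minimal nonempty set of nodes that no arrow leaves. Let $m(G)$ be the number of closed classes.

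\begin{theorem}\label{thm:entropy}
For every network $G$ and every $t>h(G)$, the matrix $Z(t)$ is positive definite. If $G$ is connected and $h(G)>0$, then $Z(h(G))$ is positive semi-definite and its null space has dimension $m(G)-1$.
\end{theorem}

\begin{example}
Let $G$ be the unweighted graph $K_{a,b}$ with $(a-1)(b-1)>1$, so that $e^{2h(G)}=(a-1)(b-1)$. Its two sides are the closed classes. With $q=e^{-t}$, the restriction of $Z(t)$ to vectors that are constant on each side has determinant
\[
\big(1+(a-1)q^2\big)\big(1+(b-1)q^2\big)-abq^2=(1-q^2)\big(1-(a-1)(b-1)q^2\big).
\]
Therefore, the exponential kernel is admissible if and only if $t\ge h(G)$.
\end{example}

\begin{remark*}
(a) Subdividing a link changes neither the entropy nor the distances between existing nodes. Hence for $t>h(G)$ the function $e^{-td}$ is a valid covariance on the continuum of all points of all links. This gives an explicit range of parameters for the networks excluded by \citet[Theorem 2]{Anderes:20}.

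(b) For admissibility it suffices that $t$ exceed the entropy of each $2$-connected block. Indeed, suppose that two networks share a single node $o$ and carry independent centered Gaussian fields $W'$ and $W''$ with covariance $e^{-td}$. Extending $W'$ to the second network by $W''_i+e^{-td(i,o)}(W'_o-W''_o)$ gives such a field on the union.

(c) The condition is not necessary for an individual network. On a rectangular grid, $Z(t)$ is a Kronecker product of two matrices for paths and is positive definite for all $t>0$.
\end{remark*}

The next result shows that no choice of shape improves on the exponential kernel.

\begin{theorem}\label{thm:schoenberg}
Let $h>0$. A kernel $\kappa$ is admissible on every network of entropy at most $h$ if and only if there is a positive measure $\nu$ on $[h,\infty)$, of total mass at most one, such that
\[
\kappa(r)=\int e^{-tr}\,\nu(dt),\qquad 0<r<\infty.
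\]
In particular, every such kernel satisfies $0\le\kappa(r)\le e^{-hr}$.
\end{theorem}

\subsection{Kernels with bounded support}
HAC estimation usually employs kernels that vanish beyond a truncation lag. By Theorem \ref{thm:schoenberg}, a bound on the entropy cannot justify any nontrivial kernel of this kind. A stronger condition, which can be checked node by node, does.

\begin{theorem}\label{thm:polya}
Suppose that $t>0$ satisfies
\begin{equation}\label{eq:local}
\sum_{k\sim j}\frac{1}{1+e^{t\ell_{jk}}}\le1\qquad\text{for all }j\in N.
\end{equation}
Then $\kappa(r)=\varphi(e^{-tr})$ is admissible on $G$ for every convex $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$.
\end{theorem}

In particular, under \eqref{eq:local} the kernel
\begin{equation}\label{eq:bartlett}
\kappa_{t,s}(r):=\frac{(e^{-tr}-e^{-ts})_+}{1-e^{-ts}}
\end{equation}
is admissible for every truncation lag $s>0$. On a path or a cycle, \eqref{eq:local} holds for all $t>0$, and letting $t\downarrow0$ recovers the Bartlett kernel $(1-r/s)_+$ used by \citet{Newey:87}. For larger degrees the criterion takes the following form.

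\begin{corollary}\label{cor:polya}
Let $D\ge3$. If the sequence $(D-1)^r\big(\kappa(r)-\kappa(r+1)\big)$, $r=0,1,\ldots$, is nonnegative and nonincreasing, then the kernel $\kappa$ is admissible on every unweighted network with degrees at most $D$.
\end{corollary}

\subsection{Optimality of the entropy bound}
The necessity part of Theorem \ref{thm:schoenberg} uses networks with large degrees. One might hope for a better bound when the degrees, and the way in which nodes of different degrees are linked, are known. We now show that no such information helps.

A network $G'$ is \emph{immersed} in $G$ if there is a map $\pi$ from its nodes to $N$ that sends links to links of the same length and is injective on the neighbors of each node. We say that a node or link lies \emph{over} its image. If $\pi$ maps the neighbors of each node $x$ onto those of $\pi(x)$, then $G'$ is a \emph{cover} of $G$. A connected network and its covers have the same trees of non-backtracking walks, and therefore the same entropy.

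\begin{theorem}\label{thm:covers}
Let $G$ be connected with $h=h(G)>0$. There is a constant $C$, depending only on $G$, such that every nonincreasing kernel that is admissible on all covers of $G$ satisfies
\[
\kappa(r)\le\exp\big(-hr+C\log^2(r+2)\big),\qquad 0\le r<\infty.
\]
Consequently, $e^{-tr}$ is admissible on all covers of $G$ if and only if $t\ge h(G)$.
\end{theorem}

\begin{remark*}
All covers of the unweighted complete graph $K_{D+1}$ are $D$-regular. Thus, among the nonincreasing kernels that are admissible on all unweighted networks with degrees at most $D\ge3$, the supremum of the weights at lag $r$ is $(D-1)^{-r+O(\log^2r)}$. In particular, the base $D-1$ in Corollary \ref{cor:polya} cannot be lowered.
\end{remark*}

\section{Bootstrap of the Mean}\label{sec:boot}

Let $G_n$ be a nonrandom network with node set $N_n$ of size $n$ and distance $d_n$. We observe real random variables $\{Y_{n,i}:i\in N_n\}$ with a common mean $\mu_n$, finite fourth moments and covariances $c_n(i,j)$. Let $\bar Y_n$ be their average and $\Sigma_n:=\Var(\sqrt n\bar Y_n)$. Following \citet{Kojevnikov:21}, put $N_n(i;s):=\{j:d_n(i,j)<s\}$ and $\delta_n(s):=n^{-1}\sum_i|N_n(i;s+1)|$.

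For $t_n>h(G_n)$, Theorem \ref{thm:entropy} provides a centered Gaussian vector $W_n$, independent of the data, with covariances $e^{-t_nd_n(i,j)}$. The bootstrap analog of $T_n:=\sqrt n(\bar Y_n-\mu_n)$ is $T_n^*:=n^{-1/2}\sum_iW_{n,i}(Y_{n,i}-\bar Y_n)$. Given the data, its variance is
\[
\Sigma_n^*=\frac1n\sum_{i,j\in N_n}e^{-t_nd_n(i,j)}(Y_{n,i}-\bar Y_n)(Y_{n,j}-\bar Y_n)\ge0.
\]

\begin{assumption}\label{assu:dep}
(a) $\sup_n\max_i\sum_j|c_n(i,j)|<\infty$.

\noindent(b) $\lim_{s\to\infty}\limsup_{n\to\infty}n^{-1}\sum_{i,j:\,d_n(i,j)>s}|c_n(i,j)|=0$.

\noindent(c) $n^{-2}\sum_{i,j,k,l}|\cum(Y_{n,i},Y_{n,j},Y_{n,k},Y_{n,l})|\to0$.
\end{assumption}

These are the usual summability conditions on covariances and fourth cumulants. They hold, for instance, on unweighted networks of bounded degree when the fourth moments are bounded and groups of observations farther apart than a fixed distance are independent.

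\begin{prop}\label{prop:boot}
Suppose that $h(G_n)\to0$ and $\delta_n(s)/n\to0$ for every fixed $s$. Then there is a sequence $t_n>h(G_n)$ such that
\begin{equation}\label{eq:band}
t_n\to0\qquad\text{and}\qquad z_n:=\frac1{n^2}\sum_{i,j\in N_n}e^{-t_nd_n(i,j)}\to0.
\end{equation}
For any such sequence, Assumption \ref{assu:dep} implies $\E|\Sigma_n^*-\Sigma_n|\to0$. If also $\Sigma_n\to\Sigma>0$ and $T_n$ converges weakly to $\mathcal N(0,\Sigma)$, then
\[
\sup_{x\in\R}\big|\mathsf P(T_n^*\le x\mid Y_n)-\mathsf P(T_n\le x)\big|\to0\quad\text{in probability}.
\]
\end{prop}

By Example \ref{ex:entropy}, the entropy condition holds for all forests, and for all unweighted networks whose shortest cycle is of larger order than $\log n$. No condition compares the sizes of different neighborhoods.

\begin{example}
Let $G_n$ be an unweighted path of $3n/4$ nodes, with a leaf attached to each of the last $n/4$ of them. Thus half of the nodes form a plain path and half form a comb. Consider the overlap weights
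\[
\omega_n(i,j)=\frac{|N_n(i;s_n+1)\cap N_n(j;s_n+1)|}{\delta_n(s_n)},
\]
where $s_n\to\infty$ and $s_n/n\to0$. Apart from $O(s_n)$ nodes, the neighborhoods have size $2s_n+O(1)$ in the first half and $4s_n+O(1)$ in the second, so $\omega_n(i,i)$ tends to $2/3$ and $4/3$, respectively. This violates the homogeneity condition of \citet[Section 4.2]{Kojevnikov:21}. For independent normal observations with variances $\sigma_1^2$ and $\sigma_2^2$ in the two halves, the overlap variance estimator converges to $(\sigma_1^2+2\sigma_2^2)/3$. In contrast, $\Sigma_n^*$ converges to the correct value $(\sigma_1^2+\sigma_2^2)/2$.
\end{example}

\begin{remark*}
Consistency results for kernel estimators require the weight at each fixed lag to tend to one. By Theorem \ref{thm:schoenberg}, kernels whose admissibility is guaranteed by the entropy alone can have this property only if $h(G_n)\to0$. By Theorem \ref{thm:covers}, no sequence of nonincreasing kernels with this property is admissible on all $3$-regular networks. In this sense some use of the topology, as in the overlap weights, is unavoidable.
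\end{remark*}

\section{Conclusion}

The obstacle to the dependent wild bootstrap on a network has a definite scale. The exponential kernel can always be used with bandwidths below the reciprocal of the volume entropy. This bound cannot be improved by changing the shape of the kernel when only the entropy is known, nor by using the full local structure of the network. Under a condition on the links at each node, the kernels \eqref{eq:bartlett} give positive semi-definite HAC estimators for every truncation lag. Along networks of vanishing entropy, the original bootstrap is consistent.

Two questions remain. We do not know whether monotonicity and the logarithmic term can be removed from Theorem \ref{thm:covers}. It would also be useful to have a criterion that detects global structure, such as that of a grid, which allows bandwidths beyond the entropy bound.

\appendix

\section{Proofs of the Main Results}\label{app:main}

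For $t>0$ let $q_{jk}:=e^{-t\ell_{jk}}$. The Bethe Hessian $H=H(t)$ is the symmetric matrix with
\[
H_{jj}=1+\sum_{k\sim j}\frac{q_{jk}^2}{1-q_{jk}^2},\qquad H_{jk}=-\frac{q_{jk}}{1-q_{jk}^2}\quad\text{for }k\sim j,
\]
and zeros elsewhere. For any matrix $X$ with columns indexed by $N$,
\begin{equation}\label{eq:XH}
(XH)_{ij}=X_{ij}-\sum_{k\sim j}\frac{q_{jk}(X_{ik}-q_{jk}X_{ij})}{1-q_{jk}^2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:entropy}}]
Write $h=h(G)$ and let $t>h$. By Lemma \ref{lem:bethe}(b), the vector $v:=\Gamma(t)\one$ is positive and $H(t)v=\one$. By Lemma \ref{lem:bethe}(a), the off-diagonal entries of $Z(t)H(t)$ are nonpositive. Lemma \ref{lem:compare} now shows that $H(t)$ and $Z(t)$ are positive definite.

Suppose that $G$ is connected and $h>0$. By continuity, $H:=H(h)$ and $Z:=Z(h)$ are positive semi-definite. If $H$ were invertible, then $\Gamma(t)=H(t)^{-1}$ would stay bounded as $t\downarrow h$. By monotone convergence, the sum of $e^{-h|\gamma|}$ over non-backtracking walks would be finite, contradicting $\rho(B(h))=1$. Hence the smallest eigenvalue of $H$ is zero. The Perron--Frobenius theorem, applied to $cI-H$ with $c$ large, shows that the null space of $H$ is spanned by a vector $v>0$.

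Let $V:=\diag(v)$. The matrix $-V^{-1}ZHV$ has zero row sums and nonnegative off-diagonal entries, so it generates a continuous-time Markov chain on $N$. By Lemma \ref{lem:bethe}(a), its possible jumps are exactly the arrows $i\to j$. The left null space of such a generator has as a basis the stationary distributions of the closed classes. Consequently,
\[
U:=\{u:u^\top ZH=0\}=\{u:Zu\in\R v\}
\]
has dimension $m(G)$ and contains a nonzero vector $u_0\ge0$. All entries of $Z$ are positive, so $Zu_0\ne0$. Thus $Z$ maps $U$ onto the line $\R v$. Since $U$ contains the null space of $Z$, the latter has dimension $m(G)-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:schoenberg}}]
If $\kappa$ has the stated form, then
\[
[\kappa(d(i,j))]=\int Z(t)\,\nu(dt)+\big(1-\nu([h,\infty))\big)I,
\]
which is positive semi-definite by Theorem \ref{thm:entropy} and continuity in $t$.

For the converse, we first use stars, which have zero entropy. A discrete version of this step is known for free groups \citep[see][]{Haagerup:15}. A single link shows that $|\kappa|\le1$. Fix $r_0=0$, positive $r_1,\ldots,r_p$ and real $c_0,\ldots,c_p$. Take a star that has $m$ leaves at distance $r_a$ from the center for each $a\ge1$. Assign the coefficient $c_a/m$ to each of these leaves and $c_0$ to the center. Letting $m\to\infty$ in the resulting quadratic form gives
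\[
\sum_{a,b=0}^pc_ac_b\,\kappa(r_a+r_b)\ge0.
\]
A bounded function on $[0,\infty)$ with this property has the form $\int e^{-tr}\nu(dt)+\beta1\{r=0\}$, where $\nu$ is a finite positive measure on $[0,\infty)$ and $\beta\ge0$ \citep[Section 4.4]{Berg:84}. As $\kappa(0)=1$ and $\kappa(r)\to0$, the measure $\nu$ has mass at most one and no atom at zero.

Next, for $m\ge3$ give every link of $K_{m,m}$ the length $r=h^{-1}\log(m-1)$. This network has entropy $h$. The vector equal to $1$ on one side and $-1$ on the other yields $1+(m-1)\kappa(2r)-m\kappa(r)\ge0$. Therefore,
\[
\int e^{(h-t)r}(1-e^{-tr})\,\nu(dt)=(m-1)\big(\kappa(r)-\kappa(2r)\big)\le1-\kappa(r)\le1.
\]
As $m\to\infty$, the integrand tends to infinity for each $t\in(0,h)$. By Fatou's lemma, $\nu((0,h))=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:polya}}]
Increasing $t$ makes \eqref{eq:local} strict, and $\varphi$ is continuous on $(0,1)$. It is therefore enough to treat the case of strict inequality. Then
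\[
(H\one)_j=1-\sum_{k\sim j}\frac{q_{jk}}{1+q_{jk}}>0\qquad\text{for all }j.
\]
Let $Z=Z(t)$ and $K:=[\varphi(Z_{ij})]$. If $i$ and $j$ lie in different components, then $(KH)_{ij}=0$. If they are distinct nodes of one component, choose a supporting line $\varphi(x)\ge ax-b$, $x\in[0,1]$, with equality at $x=Z_{ij}\in(0,1)$. Taking $x=0$ gives $b\ge0$, and then $aZ_{ij}=\varphi(Z_{ij})+b$ gives $a\ge0$. Since $H_{kj}\le0$ for $k\ne j$, Lemma \ref{lem:bethe}(a) implies
\[
(KH)_{ij}\le\sum_k(aZ_{ik}-b)H_{kj}=a(ZH)_{ij}-b(H\one)_j\le0.
\]
The result follows from Lemma \ref{lem:compare} with $v=\one$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:polya}}]
Condition \eqref{eq:local} holds with $t=\log(D-1)$. Let $\varphi(0)=0$ and let $\varphi$ interpolate linearly between the points $((D-1)^{-r},\kappa(r))$, $r=0,1,\ldots$. Its slope between the points with indices $r+1$ and $r$ is $(D-1)^{r+1}(\kappa(r)-\kappa(r+1))/(D-2)$. Hence $\varphi$ is continuous, nondecreasing and convex, and Theorem \ref{thm:polya} applies.
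\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:covers}}]
By Lemma \ref{lem:immerse}, $\kappa$ is admissible on every network immersed in $G$, and this is all that we use. Deleting a leaf preserves this property. It also preserves the entropy, since the two oriented links removed correspond to a zero row and a zero column of $B(t)$. We may thus assume that all degrees are at least two. Below, $C$ denotes constants that depend only on $G$. Note that $0\le\kappa\le1$, and define
\[
A(r):=\sup_{0\le u\le r}e^{hu}\kappa(u)\ge1.
\]

Fix an oriented link $e$. For large $s$, let $R$, $T$ and $c_0$ be as in Lemma \ref{lem:block}. By part (b) of that lemma, we can fix a non-backtracking walk $\eta$ in $G$, not depending on $s$, that begins with $e$, ends with its reverse, and has length $w\ge2c_0+1$.

We assemble copies of $R$ in the manner of a replacement product \citep*{Reingold:02}. Take disjoint copies $R_b$, $b\in T$, and $R'_a$, $a\in T$. Let $x_{ab}$ be the node $a$ of $R_b$, and let $y_{ab}$ be the node $b$ of $R'_a$. For all $a,b\in T$, join $x_{ab}$ to $y_{ab}$ by a new path lying over $\eta$. Nodes of $T$ have no link over $e$ in $R$, so the resulting network is immersed in $G$.

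Put $\sigma:=d_R(a,a')+d_R(b,b')$, where $d_R$ is the distance in $R$. The distances in the new network satisfy
\begin{equation}\label{eq:dist}
\begin{aligned}
d(x_{ab},y_{a'b'})&\le\sigma+w,\\
d(x_{ab},x_{a'b'})&\ge\sigma+2w\,1\{b\ne b'\},\\
d(y_{ab},y_{a'b'})&\ge\sigma+2w\,1\{a\ne a'\}.
\end{aligned}
\end{equation}
For the first bound, travel through $x_{a'b}$ and $y_{a'b}$. For the other two, label the node $z$ of $R_b$ by $(z,b)$, the node $z$ of $R'_a$ by $(a,z)$, and the whole path from $x_{ab}$ to $y_{ab}$ by $(a,b)$. A step inside a copy moves one coordinate of the label along a link of $R$ of the same length, while other steps leave the label unchanged. Hence the steps inside copies have total length at least $\sigma$. In addition, travel between two different copies in the same family crosses at least two joining paths.

Evaluate the quadratic form of $[\kappa(d(\cdot,\cdot))]$ at the vector that equals $1$ at each $x_{ab}$, equals $-1$ at each $y_{ab}$, and vanishes elsewhere. Since the form is nonnegative, \eqref{eq:dist} and the monotonicity of $\kappa$ give
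\begin{equation}\label{eq:key}
\sum_{a,a',b,b'\in T}\big(\kappa(\sigma+w)-\kappa(\sigma+2w)\big)\le|T|\sum_{a,a'\in T}\kappa(d_R(a,a')).
\end{equation}

Let $r:=2s+w$. Every term on the left of \eqref{eq:key} is nonnegative. By Lemma \ref{lem:block}(c), at least $e^{4hs}/C$ of them have $2s-2c_0\le\sigma\le2s$, and each of these is at least $\kappa(r)-\kappa(r+1)$.

On the right, distinct shortest paths from a node of $R$ lie over distinct non-backtracking walks in $G$. Hence, by Lemma \ref{lem:block}(a), for each $a\in T$,
\[
\sum_{a'\in T}\kappa(d_R(a,a'))\le C\sum_{i=0}^{\lfloor s\rfloor}e^{hi}\kappa(i)+|T|\kappa(s)\le Cs^2A(s).
\]
As $|T|\le Cs^2e^{hs}$, the right side of \eqref{eq:key} is at most $Cs^6e^{2hs}A(s)$. It follows that
\begin{equation}\label{eq:incr}
\kappa(r)-\kappa(r+1)\le C(r+2)^6e^{-hr}A(r/2)
\end{equation}
for all large real $r$. After enlarging $C$, this holds for all $r\ge0$.

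Because $\kappa$ is nonincreasing, $A((r+j)/2)\le e^{hj/2}A(r/2)$ for $j\ge0$. Summing \eqref{eq:incr} over $r,r+1,\ldots$ and using $\kappa(r+j)\to0$, we get
\[
e^{hr}\kappa(r)\le CA(r/2)\sum_{j\ge0}(r+j+2)^6e^{-hj/2}\le C(r+2)^6A(r/2).
\]
The last expression is nondecreasing in $r$, so $A(r)\le C(r+2)^6A(r/2)$. Iterating $\lceil\log_2(r+2)\rceil$ times and using $A(1)\le e^h$ gives $A(r)\le\exp(C\log^2(r+2))$, which is the first assertion. It excludes $e^{-tr}$ for $t<h$, and Theorem \ref{thm:entropy} covers $t\ge h$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:boot}}]
For all $t,s>0$ we have $n^{-2}\sum_{i,j}e^{-td_n(i,j)}\le\delta_n(s)/n+e^{-ts}$. The left side therefore tends to zero for each fixed $t$, and hence along some positive sequence $t_n'\to0$. Since it is nonincreasing in $t$, the choice $t_n=t_n'+h(G_n)$ satisfies \eqref{eq:band}.

Let $X:=Y_n-\mu_n\one$, $Z:=Z(t_n)$, $C_n:=[c_n(i,j)]$ and $\tilde\Sigma_n:=X^\top ZX/n$. Let $c$ be the supremum in Assumption \ref{assu:dep}(a), which bounds both $\Sigma_n$ and the operator norm of $C_n$. For every $s>0$,
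\[
|\E\tilde\Sigma_n-\Sigma_n|\le c\,t_ns+\frac1n\sum_{i,j:\,d_n(i,j)>s}|c_n(i,j)|,
\]
so the bias vanishes by part (b). Next, $0\le Z_{ij}\le1$ implies $\tr(ZC_nZC_n)\le c^2\sum_{i,j}Z_{ij}^2\le c^2n^2z_n$. Therefore,
\[
\Var(\tilde\Sigma_n)\le2c^2z_n+\frac1{n^2}\sum_{i,j,k,l}|\cum(Y_{n,i},Y_{n,j},Y_{n,k},Y_{n,l})|\to0.
\]
Finally, $Z$ is positive definite, so the triangle inequality for the associated norm gives
\[
\E\big((\Sigma_n^*)^{1/2}-\tilde\Sigma_n^{1/2}\big)^2\le\E(\bar Y_n-\mu_n)^2\,\frac{\one^\top Z\one}{n}=\Sigma_nz_n\to0.
\]
Since $\E\tilde\Sigma_n$ is bounded, the Cauchy--Schwarz inequality yields $\E|\Sigma_n^*-\tilde\Sigma_n|\to0$. This proves $\E|\Sigma_n^*-\Sigma_n|\to0$. Given the data, $T_n^*$ has the law $\mathcal N(0,\Sigma_n^*)$. The last assertion follows because weak convergence to a continuous distribution function is uniform.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

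\begin{lemma}\label{lem:compare}
Let $K$ and $H$ be symmetric matrices, where $K$ has nonnegative entries and a positive diagonal. Suppose that the off-diagonal entries of $H$ and of $KH$ are nonpositive, and that $Hv>0$ for some $v>0$. Then $H$ and $K$ are positive definite.
\end{lemma}

\begin{proof}
Let $V:=\diag(v)$. If a matrix $M$ has nonpositive off-diagonal entries and $Mv>0$, then $V^{-1}MV$ is strictly diagonally dominant with a positive diagonal. By Gershgorin's theorem, the eigenvalues of $M$ have positive real parts. Taking $M=H$ shows that $H$ is positive definite. We may also take $M=KH$, because $K(Hv)>0$. Since $KH$ is similar to the symmetric matrix $H^{1/2}KH^{1/2}$, the latter is positive definite, and so is $K$.
\end{proof}

For $t>h(G)$ let $\Gamma_{ij}(t)$ be the sum of $e^{-t|\gamma|}$ over the non-backtracking walks from $i$ to $j$, including the walk with no steps when $i=j$. Part (b) below is the known identity behind the weighted Ihara--Bass formula \citep[cf.][]{Watanabe:09}. We include its short proof.

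\begin{lemma}\label{lem:bethe}
\textup{(a)} For $t>0$ and $i\ne j$, $(Z(t)H(t))_{ij}\le0$. In a connected network the inequality is strict if and only if $i\to j$.

\noindent\textup{(b)} For $t>h(G)$, $\Gamma(t)=H(t)^{-1}$.
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:XH} to $X=Z=Z(t)$. If $d(i,j)=\infty$, every term vanishes. Otherwise the triangle inequality gives $Z_{ik}\ge q_{jk}Z_{ij}$. So each summand is nonnegative, and it is positive exactly when $d(i,k)<d(i,j)+\ell_{jk}$. Let $k_0$ precede $j$ on a shortest path from $i$. Then $q_{jk_0}Z_{ik_0}=Z_{ij}$, and the summand for $k_0$ equals $Z_{ij}$. Thus $-(ZH)_{ij}$ is the sum of the remaining summands.

(b) Fix $i$. For $k\sim j$ let $F_{kj}$ be the sum of $e^{-t|\gamma|}$ over the non-backtracking walks from $i$ whose last step goes from $k$ to $j$. Removing the last step gives
\[
F_{kj}=q_{jk}(\Gamma_{ik}-F_{jk}),\qquad F_{jk}=q_{jk}(\Gamma_{ij}-F_{kj}).
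\]
Hence $F_{kj}=q_{jk}(\Gamma_{ik}-q_{jk}\Gamma_{ij})/(1-q_{jk}^2)$. By \eqref{eq:XH}, $(\Gamma H)_{ij}=\Gamma_{ij}-\sum_{k\sim j}F_{kj}=1\{i=j\}$.
\end{proof}

The next lemma adapts the completion argument of \citet{Stallings:83} so that distances are preserved.

\begin{lemma}\label{lem:immerse}
A kernel that is admissible on every cover of $G$ is admissible on every network immersed in $G$.
\end{lemma}

\begin{proof}
Let $G'$ be immersed in $G$. Since $\kappa(\infty)=0$, we may assume that $G'$ is connected. Call a node $x$ \emph{complete} if it has a link over every link at $\pi(x)$. Attaching a new leaf for each missing link makes all existing nodes complete. Repeat this operation until every incomplete node is farther from $G'$ than the diameter of $G'$. Then add isolated nodes so that all fibers $\pi^{-1}(j)$, $j\in N$, have the same size. The links over a given link of $G$ form a partial matching between two fibers. Extending each of these to a perfect matching produces a cover. The attached trees create no shortcuts, and the links added in the last step join incomplete nodes. Hence the distances between nodes of $G'$ are unchanged, and the kernel matrix of $G'$ is a principal submatrix of that of the cover.
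\end{proof}

\begin{lemma}\label{lem:block}
Let $G$ be connected, with all degrees at least two and $h=h(G)>0$. Let $e$ be an oriented link with initial node $o$. There are positive constants $c_0$ and $C$ such that the following hold.
\begin{itemize}
\item[(a)] For every $s\ge0$, at most $Ce^{hs}$ non-backtracking walks of length at most $s$ start at any given node.
\item[(b)] There are arbitrarily long non-backtracking walks that begin with $e$ and end with its reverse.
\item[(c)] For every sufficiently large $s$ there are a network $R$ immersed in $G$ and a set $T$ of its nodes, each lying over $o$ and having no link over $e$, such that $|T|\le Cs^2e^{hs}$ and
\[
\big|\{(a,a')\in T^2:s-c_0\le d_R(a,a')\le s\}\big|\ge e^{2hs}/C.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $h>0$, the network is not a cycle. The non-backtracking matrix of a connected graph that has minimum degree at least two and is not a cycle is irreducible \citep{Kotani:00}. This gives (b). It also implies that $B(h)y=y$ for some $y>0$.

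Consider the Markov chain on oriented links with transition probabilities $B(h)_{fg}y_g/y_f$. Started at the first link of a non-backtracking walk $\gamma$, it follows $\gamma$ with a probability between $e^{-h|\gamma|}/C$ and $Ce^{-h|\gamma|}$. Let $\ell_{\min}$ be the smallest length of a link. A trajectory has at most $1+1/\ell_{\min}$ initial segments with length in an interval $[i,i+1)$. So at most $Ce^{hi}$ walks with a given first link have length in this interval, and (a) follows by summation.

For (c), let $f\ne e$ be another oriented link leaving $o$. Start the chain at $f$ and stop it when the length first exceeds $s-c_0$. The stopped walks have total probability one, so there are at least $e^{h(s-c_0)}/C$ of them, and none is an initial segment of another. By irreducibility, each can be continued by a bounded number of steps so that it ends with the reverse of $f$. Fixing $c_0$ large enough, we obtain a set $\mathcal W$ of at least $e^{hs}/C$ non-backtracking walks that begin with $f$, end with its reverse, and have length in $[s-c_0,s]$.

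Put $L:=\lceil s/\ell_{\min}\rceil$ and $M:=\lceil C_1L^2e^{hs}\rceil$, where $C_1$ is a large constant. Form a random cover by placing $M$ nodes over each node of $G$ and independent uniform perfect matchings over its links. Fix a node $x$ over $o$. Every walk from $o$ has a unique lift that starts at $x$.

Let $\gamma\ne\gamma'$ be non-backtracking walks from $o$ of length at most $s$. As in \citet{Broder:87}, reveal their lifts one step at a time. At most $2L$ links are revealed. The endpoint of each new link is uniform over at least $M-2L$ nodes, of which at most $2L$ have been visited. If no new link ends at a visited node, the revealed graph is a tree, and the two lifts end at different nodes. Hence they end at the same node with probability at most $4L^2/(M-2L)$.

By (a) and the union bound, we can choose $C_1$ so that for each $\gamma\in\mathcal W$, with probability at least $1/2$, the lift of $\gamma$ from $x$ is the only non-backtracking walk of length at most $s$ between its ends. In that case call the pair $(x,\gamma)$ \emph{good}. The lift is then a shortest path with distinct ends, and different good pairs give different ordered pairs of ends.

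Now delete each link over $e$ independently with probability $1/(2L)$. Let $R$ be the remaining network, and let $T$ be the set of nodes over $o$ that have lost their link over $e$. Then $|T|\le M\le Cs^2e^{hs}$. The path of a good pair meets each of its ends only through a link over $f$. Therefore, with probability at least
\[
\frac1{4L^2}\Big(1-\frac1{2L}\Big)^L\ge\frac1{8L^2},
\]
the path survives and both of its ends belong to $T$. In this event the distance in $R$ between the ends is $|\gamma|\in[s-c_0,s]$. The expected number of pairs counted in (c) is thus at least $M|\mathcal W|/(16L^2)\ge e^{2hs}/C$, and some realization has at least this many.
\end{proof}

\end{document}
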